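# An Exact Obstruction to Limiting Strong Duality for a Class of Higher Order Multiobjective Variational Problems with Square Root Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex multiobjective variational problems of order $m$ are considered, with fixed end points and no inequality constraints. One objective has leading term $\frac12|D^mx|^2$. The others are integrals of square roots of quadratic forms, whose matrices are continuous nonnegative combinations of finitely many fixed positive semidefinite matrices without common kernel. This finite family is called split if, in some basis, its members are block diagonal with every block zero or positive definite. For every $m\ge2$ and every family which is not split, a problem with $C^\infty$ data is constructed in which a smooth efficient solution is isolated in the efficient set and lies at positive distance from all solutions satisfying strong duality, in each $W^{m,\gamma}$ with $\gamma>2$. In all other cases the efficient set is bounded in $W^{m,\infty}$, and every efficient solution of class $C^m$ is a $C^m$ limit of solutions satisfying strong duality with measurable multipliers.

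**2020 Mathematics Subject Classifications:** Primary 49N15, Secondary 90C29, 49N60, 41A15.

**Key Words and Phrases:** Variational problem; Wolfe type vector dual; Square root term; Efficiency; Density; Uniform estimate.

## 1. Introduction

Duality for variational problems containing the square root of a quadratic form goes back to Chandra, Craven and Husain [3]. Bector and Husain [2] studied duality for variational problems with several objectives. Husain, Ahmed and Mattoo [6] combined these features with second order derivatives, and Husain and Mattoo [7] later treated a mixed type dual.

The strong duality theorems of [6] attach to an efficient solution, under a regularity condition, a dual solution with strictly positive weights. In a convex problem only properly efficient solutions can carry such weights. The natural improvement is therefore a limiting one: every efficient solution of class $C^2$ should be a limit of solutions for which strong duality holds. In the energy norm this is a density theorem of the kind introduced by Arrow, Barankin and Blackwell [1]. The norm used in [6], however, is $\|x\|_\infty+\|Dx\|_\infty+\|D^2x\|_\infty$, and the objectives give no evident control of it.

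Even for scalar curves this control is delicate. A square root term whose coefficient concentrates at finitely many points imposes interpolation conditions there. A bound independent of the coefficient thus contains de Boor's conjecture that orthogonal spline projections are bounded in the maximum norm independently of the knots. Shadrin [10] proved that conjecture, von Golitschek [4] shortened the proof, and Passenbrunner and Shadrin [9] obtained pointwise refinements. These scalar results are the closest earlier work on the estimates used here.

In this paper we show that limiting strong duality can fail, and we determine exactly when it can, within the convex class of Section 2. The matrices in that class are generated by a fixed finite family. If the order is at least two and the family is not split, Theorem 5.1 gives a smooth counterexample. In it, the norms of the solutions satisfying strong duality tend to infinity as their objective values approach those of the efficient solution $x=0$. Theorem 4.2 shows that there is no other obstruction. In particular, failure needs second order derivatives, two components and three generating matrices, and these numbers suffice.

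## 2. Pre-requisites

Let $I=[a,b]$, $D=d/dt$ and $m\ge1$. Let $H$ be the space of $x\in W^{m,2}(I,\mathbb R^n)$ with $D^ix(a)=D^ix(b)=0$ for $i<m$, normed by $\|D^mx\|_2$. For another interval $J$ we write $H(J)$. Let $K=H\cap W^{m,\infty}$, with norm $\sum_{i\le m}\|D^ix\|_\infty$. For $m=2$ these are the boundary conditions and the norm of [6].

Fix a family $\mathcal G=\{G_1,\dots,G_N\}$ of symmetric positive semidefinite $n\times n$ matrices such that $M=G_1+\dots+G_N$ is positive definite. The sign $\lesssim$ denotes inequality up to a constant depending only on $m$ and $\mathcal G$.

**Definition 2.1.** A matrix function is *generated by* $\mathcal G$ if it equals $\sum_jq_j(t)G_j$ with continuous $q_j\ge0$.

We consider the problem

**(VP)** Minimize $(F_0(x),F_1(x),\dots,F_p(x))$ subject to $x\in H$, where

$$F_0(x)=\int_I\Big(\tfrac12|D^mx|^2+f(t,x,\dots,D^{m-1}x)\Big)dt,\qquad F_i(x)=\int_I\big(x^TB^i(t)x\big)^{1/2}dt\quad(i\ge1).$$

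Each $B^i$ is generated by $\mathcal G$. The function $f$ is continuous. It is convex and differentiable in the arguments other than $t$, with continuous gradient. Thus $F_0$ is strongly convex on $H$.

**Definition 2.2.** A curve $\bar x\in H$ is *efficient* if no $x\in H$ satisfies $F_i(x)\le F_i(\bar x)$ for all $i$ with at least one strict inequality.

**Definition 2.3.** The family $\mathcal G$ is *split* if, for some invertible $T$, the matrices $T^TG_jT$ are block diagonal with a common block pattern, and each block of each matrix is zero or positive definite.

**Lemma 2.1.** *The family $\mathcal G$ is split if and only if $G_k(\ker G_j)\subset M(\ker G_j)$ for all $j,k$.*

*Proof.* Both properties are invariant under congruence. If $\mathcal G$ is in the block form of Definition 2.3, then $\ker G_j$ is a sum of blocks, and the inclusions follow.

Conversely, assume the inclusions and make $M=\mathrm{Id}$ by a congruence. The orthogonal projector onto $\ker G_j$ then commutes with every $G_k$, and hence with the projector onto $\ker G_k$. The joint eigenspaces of these projectors are the required blocks. ∎

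For positive definite $A$, write $|c|_A=(c^TAc)^{1/2}$.

**Lemma 2.2.** *Suppose that $\mathcal G$ is not split. Then there are $G\in\mathcal G$, a vector $v$ in $X=\ker G$, and positive definite matrices $M_1,M_2$ which are nonnegative combinations of $\mathcal G$, such that $\nu(v)<\nu_X(v)$. Here, for $w\in X$,*

$$\nu(w)=\min_{c\in\mathbb R^n}\big(|c|_{M_1}+|c+w|_{M_2}\big),\qquad \nu_X(w)=\min_{c\in X}\big(|c|_{M_1}+|c+w|_{M_2}\big).$$

*Proof.* By Lemma 2.1, choose $G$ and $k$ so that $M'=M+G_k$ satisfies $M'X\not\subset MX$. Diagonalizing the forms $M$ and $M'$ simultaneously on $X$ gives a basis of vectors $v$ with $Mv-\lambda M'v\perp X$, where $\lambda=\lambda(v)>0$. For one of these vectors, $Mv\ne\lambda M'v$.

Put $M_1=M$ and $M_2=\lambda M'$, and normalize so that $|v|_{M_1}=|v|_{M_2}=1$. For $c\in X$,

$$|c|_{M_1}+|c+v|_{M_2}\ge -v^TM_1c+v^TM_2(c+v)=1 .$$

For $c=-v/2+\varepsilon(M_1-M_2)v$, the left side is $1-\varepsilon|(M_1-M_2)v|^2+O(\varepsilon^2)$. This is less than $1$ for small $\varepsilon>0$. ∎

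Both $\nu$ and $\nu_X$ are norms on $X$.

## 3. Optimality

For $\mu\in[0,\infty)^p$, let $x_\mu$ be the unique minimizer of $F_0+\sum_i\mu_iF_i$ on $H$. We begin with two standard facts.

**Theorem 3.1 (Optimality Conditions).** *A curve $x\in H$ equals $x_\mu$ if and only if there are measurable $z^i:I\to\mathbb R^n$ such that*

$$F_0'(x)h+\sum_i\mu_i\int_Ih^TB^iz^i\,dt=0\qquad(h\in H),\tag{3.1}$$

$$(z^i)^TB^iz^i\le1,\qquad x^TB^iz^i=(x^TB^ix)^{1/2}\quad\text{a.e.}\tag{3.2}$$

*Moreover, $x_\mu$ is of class $C^m$.*

*Proof.* Since $F_i(x)=\|(B^i)^{1/2}x\|_1$, its subgradients at $x$ are the bounded functions $B^iz^i$ described by (3.2). The sum rule gives the equivalence. By repeated integration by parts, any functional $\sum_{i<m}\int g_i\cdot D^ih$ with bounded $g_i$ has the form $\int\varphi\cdot D^mh$, where $\|\varphi\|_{W^{1,\infty}}$ is controlled by $\sum_i\|g_i\|_\infty$. Hence (3.1) makes $D^mx$ Lipschitz continuous. ∎

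**Lemma 3.1** (compare [1])**.** *Every efficient $\bar x$ is a limit in $H$ of curves $x_\mu$ with $\mu>0$.*

*Proof.* Let $x_k$ minimize

$$F_0(x)+k^{-1}\sum_{i\ge1}\exp\big(k^2(F_i(x)-F_i(\bar x))\big).$$

By the chain rule, $x_k=x_{\mu^k}$ for some $\mu^k>0$. Comparison with $\bar x$ gives $\limsup_kF_i(x_k)\le F_i(\bar x)$ for all $i\ge0$. A weak cluster point must equal $\bar x$, since otherwise its midpoint with $\bar x$ would dominate $\bar x$. The inequality for $i=0$ then gives convergence in norm. ∎

To control $x_\mu$ in $K$ we study the linear problem

$$\mathfrak a(x,h):=\int\big(D^mx\cdot D^mh+x^TQh\big)dt=\int\varphi\cdot D^mh\,dt\qquad(h\in H),\tag{3.3}$$

where $x\in H$, $\varphi\in L^\infty$, and $Q=\sum_jq_jG_j$ is generated by $\mathcal G$.

For a smooth real function $w$, Leibniz' rule and one integration by parts give

$$\int D^mu\cdot D^m(wu)=\int w|D^mu|^2-\frac m2\int w''|D^{m-1}u|^2+\sum_{i=2}^m\binom mi\int D^iw\;D^{m-i}u\cdot D^mu,\tag{3.4}$$

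provided $w'|D^{m-1}u|^2$ vanishes at the end points. Only the first term survives where $w$ is affine. This is an elementary case of weighted positivity, as used by Maz'ya [8].

For $t>0$ let $\sigma=(\sigma_0,\dots,\sigma_{m-1})$, where

$$\sigma_i=t^{i+1-m}D^iu-\frac{D^{m-1}u}{(m-1-i)!}.$$

Then $\sigma_{m-1}=0$, and for $i\le m-2$,

$$t\sigma_i'=-(m-1-i)\sigma_i+\sigma_{i+1}-\frac{tD^mu}{(m-1-i)!}.$$

In the variable $\log t$ this is an exponentially stable system with constant coefficients. Hence

$$\int_T^{T'}\frac{|\sigma|^2}t\lesssim|\sigma(T)|^2+\int_T^{T'}t|D^mu|^2,\qquad \sup_{[T,2T]}|\sigma|^2\lesssim\int_T^{2T}\Big(\frac{|\sigma|^2}t+t|D^mu|^2\Big).\tag{3.5}$$

The next proof combines Widman's hole filling [12] with an induction over rounds in which every generator acts. Güntürk and Thao [5] use such an induction for products of projections.

**Lemma 3.2.** *Let $J=(2^k,2^{k'})$ with integers $k<k'$. Let $\Gamma\subset\{1,\dots,N\}$ and $Q_\Gamma=\sum_{j\in\Gamma}q_jG_j$. Suppose that $u\in C^{2m}(\bar J,\mathbb R^n)$ solves $(-1)^mD^{2m}u+Q_\Gamma u=g$. Put*

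$$A(J)=\int_J\Big(t|D^mu|^2+t\,u^TQ_\Gamma u+\frac{|\sigma|^2}t\Big),\qquad\Phi(J)=\int_Jt^m|g| .$$

*Then $\int_J|D^mu|\lesssim A(J)^{1/2}+\Phi(J)$.*

*Proof.* On a single dyadic interval $(2^i,2^{i+1})$ the assertion follows from Schwarz's inequality. In general we use induction on the size of $\Gamma$.

If $\Gamma$ is empty, then $D^mu$ is the sum of a polynomial of degree less than $m$ and the function $\int_t^{2^{k'}}(s-t)^{m-1}g(s)\,ds/(m-1)!$. The latter has $L^1$ norm at most $\Phi(J)$. The $L^1$ norm of the polynomial is controlled by its $L^1$ norm on the last dyadic interval. This proves the assertion.

Let $\Gamma$ be nonempty and $V=\bigcap_{j\in\Gamma}\ker G_j$. The orthogonal component of $u$ in $V$ is covered by the empty case. We may therefore assume that $u$ takes values in $V^\perp$, where $|c|^2\lesssim\sum_{j\in\Gamma}c^TG_jc$.

Divide $J$, from the left, into rounds $J_1,\dots,J_L$ and a possible remainder. A round ends at the first power of $2$ at which

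$$\kappa_j:=\int_{\text{round}}t^{2m-1}q_j\,dt\ge1\qquad\text{for every }j\in\Gamma .$$

On a round without its last dyadic interval, the corresponding integral is less than $1$ for some $j$. There Schwarz's inequality gives

$$\int t^mq_j|G_ju|\lesssim\Big(\int t\,q_j\,u^TG_ju\Big)^{1/2}.$$

We move $q_jG_ju$ to the right side of the equation and apply the induction hypothesis. Writing $A_l=A(J_l)$ and $\Phi_l=\Phi(J_l)$, we obtain

$$\int_{J_l}|D^mu|\lesssim\beta_l:=A_l^{1/2}+\Phi_l .\tag{3.6}$$

The remainder is estimated in the same way.

Let $c$ be a value of $D^{m-1}u/(m-1)!$ on $J_l$. By (3.5) and (3.6), $|t^{1-m}u-c|\lesssim\beta_l$ on $J_l$. Averaging against the probability measure $\kappa_j^{-1}t^{2m-1}q_j\,dt$ gives $c^TG_jc\lesssim\beta_l^2$ for every $j\in\Gamma$. Thus $|c|\lesssim\beta_l$, and

$$|D^iu(t)|\lesssim\beta_l\,t^{m-1-i}\qquad(t\in J_l,\ i<m).\tag{3.7}$$

For $l<l'$, test the equation with $wu$, where $w=t\chi$. The smooth cutoff $\chi$ rises from $0$ to $1$ on the last dyadic interval of $J_l$, and falls to $0$ on the first dyadic interval of $J_{l'}$. We choose it so that $|D^iw|\lesssim t^{1-i}$.

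By (3.6) and (3.7), the error terms in (3.4) are $\lesssim\beta_l^2+\beta_{l'}^2$. The term containing $g$ is $\lesssim\sum_{l\le i\le l'}\Phi_i\beta_i$. Using (3.5) for $\sigma$, and absorbing by Young's inequality, we get

$$\sum_{l<i<l'}A_i\le C\Big(A_l+A_{l'}+\sum_{l\le i\le l'}b_i\Big).\tag{3.8}$$

Here $b_i=\Phi_i^2$ for $1<i<L$, and $b_i=\Phi_i^2+A_i$ for $i=1,L$. If we set $A_i=b_i=0$ for the other integers $i$, then (3.8) holds for all integers $l<l'$.

Fix $l$, and put $S_r=\sum_{|i-l|\le r}A_i$ and $\vartheta=C/(1+C)$. Then (3.8) gives

$$S_{r-1}\le\vartheta S_r+\sum_{|i-l|\le r}b_i .$$

Iteration yields $A_l\lesssim\sum_i\vartheta^{|i-l|}b_i$. Hence $\sum_lA_l^{1/2}\lesssim\sum_ib_i^{1/2}\lesssim A(J)^{1/2}+\Phi(J)$. Summing (3.6) completes the proof. ∎

Given a point $\tau$ and a solution $x$ of (3.3), put

$$|y|_r^2=\sum_{i<m}r^{2i}|D^iy(\tau)|^2,\qquad e(r)^2=\frac1r\int_{|t-\tau|<r}|D^mx|^2 ,$$

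with $x$ extended by zero. Let $\langle\cdot,\cdot\rangle_r$ be the bilinear form of $|\cdot|_r^2$. For $s<r$,

$$|y|_r\le(r/s)^{m-1}|y|_s,\qquad e(s)\le(r/s)^{1/2}e(r).\tag{3.9}$$

The estimates below are invariant under the scaling $x(t)=r^m\tilde x((t-\tau)/r)$.

**Lemma 3.3.** *For every family $\mathcal G$, every $\tau\in I$ and every $r>0$,*

$$e(r)\lesssim\|\varphi\|_\infty+r^{-m}|x|_r .$$

*Proof.* Take $\tau=0$ and $r=1$. Let $\psi$ be supported in $I\cap[-1,1]$, with $\|\psi\|_2=1$. Let $u\in H$ solve

$$\mathfrak a(u,h)+\langle u,h\rangle_1=\int\psi\cdot D^mh\qquad(h\in H).$$

The choice $h=u$ gives $\|D^mu\|_2+|u|_1\lesssim1$. Hence $|D^iu|\lesssim1$ on $I\cap[-1,1]$ for $i<m$.

Next choose $h=wu$, with a fixed smooth $w\ge0$ equal to $|t|$ for $|t|\ge1$. By (3.4),

$$\int_{|t|>1}|t|\big(|D^mu|^2+u^TQu\big)\lesssim1 .$$

For $|t|>1$, $u$ solves the homogeneous equation. Apply (3.5) and Lemma 3.2 on the largest interval $(1,2^k)$ contained in $I$, if there is one, and Schwarz's inequality on what remains to its right. Do the same for negative $t$. This gives $\|D^mu\|_1\lesssim1$. Therefore

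$$\int\psi\cdot D^mx=\int\varphi\cdot D^mu+\langle u,x\rangle_1\lesssim\|\varphi\|_\infty+|x|_1 .$$

Take the supremum over $\psi$. ∎

Let $\mathcal P$ be the space of $\mathbb R^n$-valued polynomials of degree less than $m$. The hypothesis on $\mathcal G$ enters only through the next lemma. Its case $m=1$ is a form of Stewart's bound for weighted least squares [11].

**Lemma 3.4.** *Suppose that $m=1$ or that $\mathcal G$ is split. Let all $q_j$ be positive in the interior of a compact interval $J$. If $y\in W^{m,1}(J,\mathbb R^n)$ and $\int_Jy^TQP=0$ for all $P\in\mathcal P$, then*

$$\|D^iy\|_\infty\lesssim|J|^{m-1-i}\|D^my\|_1\qquad(i<m).$$

*Proof.* It suffices to prove $\|D^ky\|_\infty\lesssim\operatorname{osc}_JD^ky$ for each $k<m$, with $J=[0,1]$.

Let $m=1$. If this fails, there are functions $y_l$, each satisfying the hypothesis for some $Q_l$, which converge uniformly to a constant unit vector $c$. For large $l$, the function $c^TG_jy_l$ is positive when $G_jc\ne0$, and it is zero otherwise. The first case occurs for some $j$. Thus $\int c^TQ_ly_l>0$, a contradiction.

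Let $\mathcal G$ be split. In adapted coordinates the hypothesis holds for each block separately. Within one block, $Q(t)$ lies between two fixed positive multiples of $q(t)\,\mathrm{Id}$, for a scalar weight $q$.

Let $\pi$ be the orthogonal polynomial of degree $k$ for $q\,dt$, normalized by $D^k\pi=1$. Its zeros are simple and lie in $J$. Let $L$ be the polynomial of degree less than $k$ interpolating $y$ at these zeros, with $L=0$ if $k=0$. Let $c$ be any value of $D^ky$, and put $P=c\pi+L$. The integral formula for divided differences gives

$$|y-P|\le|\pi|\operatorname{osc}D^ky .$$

Since $\int P^TQP=\int P^TQ(P-y)$, it follows that $\|P\|_{L^2(q)}\lesssim\|\pi\|_{L^2(q)}\operatorname{osc}D^ky$. By orthogonality, $\|P\|_{L^2(q)}\ge|c|\,\|\pi\|_{L^2(q)}$. ∎

**Theorem 3.2 (Uniform Estimate).** *Suppose that $m=1$ or that $\mathcal G$ is split. The solution of (3.3) satisfies*

$$\|D^mx\|_\infty\lesssim\|\varphi\|_\infty .\tag{3.10}$$

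*If $\varphi$ is continuous and $0<\rho\le|I|/2$, then also*

$$\|D^mx\|_\infty\lesssim\sup_{|t-t'|\le2\rho}|\varphi(t)-\varphi(t')|+\rho^{-1/2}\|D^mx\|_2 .\tag{3.11}$$

*Proof.* The solution depends continuously in $H$ on the $q_j$, so we may assume that all $q_j>0$.

*Step 1: notation.* Fix a smooth even function $\zeta$ which equals $1$ on $[-\frac12,\frac12]$, is positive exactly on $(-1,1)$, and is nonincreasing in $|t|$. For $0<r\le\operatorname{dist}(\tau,\partial I)$ put

$$I_r=[\tau-r,\tau+r],\qquad [y,h]_r=\int\zeta\Big(\frac{t-\tau}r\Big)y^TQh\,dt .$$

Let $\Pi_r$ be the projection onto $\mathcal P$ which is orthogonal for this form. Lemma 3.4 gives

$$\|D^i(y-\Pi_ry)\|_{L^\infty(I_r)}\lesssim r^{m-1-i}\|D^my\|_{L^1(I_r)}\qquad(i<m).\tag{3.12}$$

Testing (3.3) with $\zeta((t-\tau)/r)P$ gives

$$|[x,P]_r|\lesssim r^{1-m}|P|_r\big(e(r)+\|\varphi\|_{L^\infty(I_r)}\big)\qquad(P\in\mathcal P).\tag{3.13}$$

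Let $d(r)$ be the number of eigenvalues not exceeding $1$ of the form $r^{2m-1}[\cdot,\cdot]_r$ on $(\mathcal P,|\cdot|_r)$. By (3.9), for $s<r$ and $P\ne0$,

$$\frac{s^{2m-1}[P,P]_s}{|P|_s^2}\le\frac sr\cdot\frac{r^{2m-1}[P,P]_r}{|P|_r^2}.\tag{3.14}$$

Thus $d$ is monotone, and it takes at most $nm+1$ values.

*Step 2: scales on which $d$ is constant.* We claim that

$$s<r,\quad d(s)=d(r)\quad\Longrightarrow\quad e(s)\lesssim\Theta:=e(r)+\|\varphi\|_{L^\infty(I_r)} .\tag{3.15}$$

Take $r=1$ and $\tau=0$. By (3.9) we may assume that $s$ is below any fixed constant.

Let $\mathcal W$ be spanned by the eigenvectors at radius $1$ with eigenvalue at most $1$. Let $\mathcal U$ be spanned by those at radius $s$ with eigenvalue greater than $1$. By (3.14) and $d(s)=d(1)$, we have $\mathcal P=\mathcal W\oplus\mathcal U$. Choose $W\in\mathcal W$ so that

$$y=x-\Pi_1x-W\quad\text{satisfies}\quad\Pi_sy\in\mathcal U .$$

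For $h\in H(I_1)$, equation (3.3) yields

$$\mathfrak a(\zeta y,h)=\int\big(D^m(\zeta y)\cdot D^mh-D^my\cdot D^m(\zeta h)\big)+\int\varphi\cdot D^m(\zeta h)-[x+W,\Pi_1h]_1 .\tag{3.16}$$

In the first integral the products of two derivatives of order $m$ cancel. By (3.12), the lower derivatives of $y$ on $I_1$ are $\lesssim\Theta+|W|_1$, and $|\Pi_1h|_1\lesssim\|D^mh\|_1$. Also $|[W,P]_1|\le|W|_1|P|_1$ for $P\in\mathcal P$. Together with (3.13), these facts give

$$|\mathfrak a(\zeta y,h)|\lesssim(\Theta+|W|_1)\|D^mh\|_1 .$$

By the Hahn–Banach theorem, $\zeta y$ solves (3.3) on $I_1$ with a datum $\tilde\varphi$ such that $\|\tilde\varphi\|_\infty\lesssim\Theta+|W|_1$.

The polynomial $P=\Pi_sy$ lies in $\mathcal U$, so $|P|_s^2\le s^{2m-1}[y,P]_s$. Apply (3.13) to $\zeta y$ at radius $s$, and then use (3.12). This gives

$$|y|_s\lesssim s^m\big(e(s)+\|\tilde\varphi\|_\infty\big).\tag{3.17}$$

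By (3.9), (3.12) and (3.17),

$$|W|_1\le|x-\Pi_1x|_1+|y|_1\lesssim\Theta+s\|\tilde\varphi\|_\infty .$$

For small $s$ we conclude that $\|\tilde\varphi\|_\infty\lesssim\Theta$.

Now apply Lemma 3.3 to $\zeta y$ at a radius $\Lambda s\le\frac12$, where $\Lambda\ge1$. With (3.9) and (3.17) we obtain

$$e(s)\le\Lambda^{1/2}e(\Lambda s)\lesssim\Lambda^{1/2}\Theta+\Lambda^{-1/2}\big(e(s)+\Theta\big).$$

A fixed large $\Lambda$ proves (3.15).

*Step 3: conclusion.* Since $e$ is continuous, at most $nm+1$ applications of (3.15) bound $e(s)$ for all $s\le r$. Hence, for almost every $\tau$ and all $r\le\operatorname{dist}(\tau,\partial I)$,

$$|D^mx(\tau)|\lesssim e(r)+\|\varphi\|_{L^\infty(I_r)} .\tag{3.18}$$

Take $r=\operatorname{dist}(\tau,\partial I)$. Apply Lemma 3.3 with radius $2r$ at the nearest end point, where the derivatives of $x$ of order less than $m$ vanish. It gives $e(r)\lesssim\|\varphi\|_\infty$, which proves (3.10).

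Subtracting a constant from $\varphi$ does not change (3.3). Thus (3.18) gives the bound (3.11) at points at distance at least $\rho$ from $\partial I$. Near $a$, consider $\zeta((t-a)/2\rho)\,x$ on $[a,a+2\rho]$. The computation (3.16), without the polynomial terms, shows that it solves (3.3) with a datum controlled by the right side of (3.11). Apply (3.10) to it. The end point $b$ is treated alike. ∎

**Corollary 3.1.** *Under the hypothesis of Theorem 3.2, the estimates (3.10) and (3.11) hold for the minimizer on $H$ of $\frac12\|D^mx-\varphi\|_2^2+\sum_{i\ge1}\mu_iF_i(x)$, uniformly in $\mu\ge0$.*

*Proof.* Replace $(x^TB^ix)^{1/2}$ by $(\varepsilon^2+x^TB^ix)^{1/2}$. The new minimizer $x^\varepsilon$ solves (3.3) with

$$Q=\sum_i\mu_i\big(\varepsilon^2+(x^\varepsilon)^TB^ix^\varepsilon\big)^{-1/2}B^i,$$

which is generated by $\mathcal G$. The functionals converge uniformly as $\varepsilon\to0$, so strong convexity gives $x^\varepsilon\to x$ in $H$. Both estimates pass to the limit. ∎

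## 4. Wolfe Type Vector Duality

For (VP), the dual of [6] takes the following form. We write its Euler equation weakly and admit measurable multipliers.

**(MWD)** Maximize $\Big(F_0(u),\ \int_Iu^TB^1z^1dt,\ \dots,\ \int_Iu^TB^pz^pdt\Big)$

subject to $u\in K$ and

$$\lambda^0F_0'(u)h+\sum_{i\ge1}\lambda^i\int_Ih^TB^iz^i\,dt=0\quad(h\in H),$$

$$(z^i)^TB^iz^i\le1\ \text{ a.e.},\qquad\lambda>0,\qquad\sum_{i\ge0}\lambda^i=1 .$$

Let $S$ be the set of curves $x$ for which *strong duality holds*. This means that some $(x,z,\lambda)$ is feasible for (MWD) and has objective vector $(F_0(x),\dots,F_p(x))$.

**Theorem 4.1 (Strong Duality).** *We have $S=\{x_\mu:\mu>0\}$. Each such curve is efficient for (VP), and the associated triple is efficient for (MWD).*

*Proof.* By Schwarz's inequality, equality of the objective vectors amounts to the equality in (3.2). So the description of $S$ is Theorem 3.1 with $\mu_i=\lambda^i/\lambda^0$.

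For any feasible $(u,z,\lambda)$, the curve $u$ minimizes the convex functional $\lambda^0F_0(x)+\sum_i\lambda^i\int x^TB^iz^i$, which is at most $\sum_{i\ge0}\lambda^iF_i(x)$. Hence no dual objective vector is componentwise at least a primal one and different from it. Both efficiency statements follow. ∎

**Theorem 4.2 (Limiting Strong Duality).** *Suppose that $m=1$ or that $\mathcal G$ is split. Then the efficient set of (VP) is a bounded subset of $K$, and every efficient solution of class $C^m$ is a limit in $K$ of points of $S$.*

*Proof.* Comparison with the zero curve gives

$$F_0(x_\mu)+\sum_i\mu_iF_i(x_\mu)\le F_0(0).\tag{4.1}$$

So the $x_\mu$ are bounded in $H$, and the gradient of $f$ is uniformly bounded along them. Integrate the terms of (3.1) containing $f$ by parts, as in Theorem 3.1. This shows that $x_\mu$ is the minimizer in Corollary 3.1 for a uniformly bounded datum. Hence $S$ is bounded in $K$. By Lemma 3.1, so is the efficient set.

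Let $\bar x\in C^m$ be efficient, and let $x_k=x_{\mu^k}\to\bar x$ in $H$ with $\mu^k>0$. Pass to a subsequence along which $\mu_i^k\to\infty$ for $i$ in a set $\Sigma$, while the other $\mu_i^k$ stay bounded. For $i\in\Sigma$, (4.1) gives $B^i\bar x=0$. Therefore $F_i(\bar x+y)=F_i(y)$ for every $y\in H$.

In (3.1), integrate by parts both the terms containing $f$ and the terms with $i\notin\Sigma$. It follows that $y_k=x_k-\bar x$ minimizes

$$\tfrac12\|D^my-(\varphi_k-D^m\bar x)\|_2^2+\sum_{i\in\Sigma}\mu_i^kF_i(y),$$

where the $\varphi_k$ are uniformly Lipschitz. The data $\varphi_k-D^m\bar x$ are equicontinuous, and $\|D^my_k\|_2\to0$. In (3.11), let first $k\to\infty$ and then $\rho\to0$. This gives $\|D^my_k\|_\infty\to0$. ∎

The assumption $\bar x\in C^m$ cannot be removed from the conclusion about limits, since every limit in $K$ of points of $S$ is of class $C^m$.

## 5. Failure of Limiting Strong Duality

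Throughout this section, until Theorem 5.2, $m\ge2$ and $\mathcal G$ is not split. We take $G,X,v,M_1,M_2$ from Lemma 2.2.

The construction works as follows. A heavy weight keeps the curve in $X$, except in a short window. Two spikes inside the window charge for its slope. By Lemma 2.2 this charge is lowered if the curve leaves $X$, and leaving $X$ puts a fixed amount of energy into the window.

**Lemma 5.1.** *There is $s\in(-1,1)$ such that the minimizer $Y_s$ of $\int_{-1}^1(\frac12|D^mY|^2-Y)$, among scalar $Y\in H([-1,1])$ with $Y(s)=0$, satisfies $Y_s'(s)\ne0$.*

*Proof.* The unconstrained minimizer is $Y=(1-t^2)^m/(2m)!$. Let $k(t,s)$ be the reproducing kernel of the space, and write $k(s)=k(s,s)$. Since $m\ge2$, this function is continuously differentiable. We have $Y_s=Y-Y(s)k(\cdot,s)/k(s)$, and hence

$$Y_s'(s)=Y'(s)-\frac{Y(s)k'(s)}{2k(s)} .$$

If this vanished for all $s$, then $k$ would be a constant multiple of $Y^2$, so that $k(s)=O((1-s)^{2m})$. But $k(s)=\sup_hh(s)^2/\|D^mh\|_2^2$, and a bump of width $1-s$ gives $k(s)\gtrsim(1-s)^{2m-1}$ near $s=1$. ∎

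Fix this $s$, and put

$$\mathcal E(y)=\int_{-1}^1\big(\tfrac12|D^my|^2-v\cdot y\big),\qquad y_0=Y_sv,\qquad w_0=y_0'(s),\qquad\Delta=\nu_X(w_0)-\nu(w_0)>0 .$$

Let $y\in H([-1,1])$ take values in $X$, with $y(s)=0$. Then

$$\mathcal E(y)=\mathcal E(y_0)+\tfrac12\|D^m(y-y_0)\|_2^2,\qquad \nu_X(y'(s))\ge\nu_X(w_0)-C\|D^m(y-y_0)\|_2 .$$

So $\mathcal E(y)+\theta\nu_X(y'(s))\ge\mathcal E(y_0)+\theta\nu_X(w_0)-\frac12C^2\theta^2$. We can therefore fix $\theta_0>0$ such that, for all these $y$ and all $\theta\in[\theta_0,2\theta_0]$,

$$\mathcal E(y)+\theta\nu_X(y'(s))\ge\mathcal E(y_0)+\theta\nu(w_0)+\tfrac12\theta_0\Delta .\tag{5.1}$$

Let $\zeta$ be the cutoff of Section 3. Choose smooth functions $\omega,\omega_0\ge0$ on $\mathbb R$ which are positive exactly on $|t|<2$ and on $1<|t|<2$, respectively. A constant $\kappa\in(0,1]$ will be fixed below. For $0<r\le\frac14$ put

$$\delta=\kappa r^{m-1/2},\qquad\xi(t)=\frac{\zeta(t/r^m)}{r^m\int\zeta},$$

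and define

$$\begin{aligned}B_r(t)={}&r^{-2m-2}\Big[\omega_0(t)^2M+\omega(t)^2\Big(1-\zeta\Big(\frac{t-s}{2r}\Big)\Big)^2G\Big]\\&+\delta^{-2}\big[\xi(t-s)^2M_1+\xi(t-s-\delta)^2M_2\big]+r^2\omega(t)^2M .\end{aligned}\tag{5.2}$$

This matrix function is smooth and generated by $\mathcal G$. It is positive definite on $(-2,2)$ and zero elsewhere. As $r\to0$ we have $r^m=o(\delta)$ and $\delta=o(r)$.

**Lemma 5.2 (Concentration).** *There are $\kappa,c_0,r_0>0$ with the following property. Let $r<r_0$ and $\theta\in[\theta_0,2\theta_0]$. Let $J\supset[-2,2]$ be a compact interval of length at most $|\log r|^3$. Let $B$ be continuous and positive semidefinite on $J$, and equal to $B_r$ on $[-2,2]$. Then the minimizer $x\in H(J)$ of*

$$\int_J\Big(\tfrac12|D^mx|^2-v\cdot x+\theta(x^TBx)^{1/2}\Big)dt\tag{5.3}$$

*satisfies $\int_{|t-s|<3r}|D^mx|^2\ge c_0$.*

*Proof.* Let $\mathcal J$ denote the integral (5.3) taken only over $\Omega=[-\frac32,\frac32]$.

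*Step 1: a competitor.* Let $c$ attain the minimum defining $\nu(w_0)$. Extend $y_0$ by zero and put

$$h=y_0+\delta\,\zeta((t-s)/r)\,c .$$

For small $r$, the first bracket in (5.2) annihilates $h$. On the supports of the two spikes, $h/\delta$ equals $c+o(1)$ and $c+w_0+o(1)$, respectively. The last term of (5.2) contributes $O(r)$ to $\mathcal J(h)$. Finally, $\|D^m(h-y_0)\|_2\le C\kappa$, with $C$ independent of $\kappa$ and $r$. We fix $\kappa$ so small that

$$\mathcal J(h)\le\mathcal E(y_0)+\theta\nu(w_0)+\tfrac14\theta_0\Delta+o(1)\qquad(r\to0).\tag{5.4}$$

*Step 2: localization.* Comparison with zero and Poincaré's inequality show that $\|x\|_{W^{m,2}(J)}$ and $\int_J(x^TBx)^{1/2}$ are at most a fixed power of $|\log r|$. Hence

$$\int\omega_0|x|+\int_{|t-s|\ge2r}\omega|Gx|=o(r^{m+1/2}).\tag{5.5}$$

Let $Z=\{\frac32\le|t|\le\frac74\}$. Interpolation between $L^1(Z)$ and $W^{m,2}(Z)$ gives $\|x\|_{C^{m-1}(Z)}=O(r^\alpha)$ for some $\alpha>0$.

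Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $\Omega$ and supported in $[-\frac74,\frac74]$. Replace $x$ by $(1-\chi)x+h$. Outside $\Omega$, the square root term does not increase, and the other terms increase by at most $o(1)$. Minimality therefore gives

$$\mathcal J(x)\le\mathcal J(h)+o(1).\tag{5.6}$$

The derivatives of $x$ of order less than $m$ tend to zero at $\partial\Omega$. So (5.6) bounds $x$ in $W^{m,2}(\Omega)$, and it bounds the square root term on $\Omega$.

*Step 3: passage to the limit.* Suppose that the conclusion fails. Then there is a sequence of such problems with $r\to0$, $\theta\to\theta_*$ and $\int_{|t-s|<3r}|D^mx|^2\to0$. Along a subsequence, $x$ converges to some $y$, weakly in $W^{m,2}(\Omega)$ and strongly in $C^1(\Omega)$. By (5.5), $y$ takes values in $X$ and vanishes for $|t|\ge1$.

Taylor's formula and equivalence of norms on polynomials give

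$$|Gx(s)|\lesssim\frac1r\int_{s+2r}^{s+3r}|Gx|+r^{m-1/2}\Big(\int_{|t-s|<3r}|D^mx|^2\Big)^{1/2}=o(\delta).\tag{5.7}$$

For small $r$ the spikes have disjoint supports. Their contribution to $\int_\Omega(x^TBx)^{1/2}$ is at least

$$\delta^{-1}\big(|x(s)|_{M_1}+|x(s+\delta)|_{M_2}\big)-O(r^m/\delta).$$

Thus $x(s)/\delta$ is bounded, and along a subsequence it tends to some $c_*$. By (5.7), $c_*\in X$. Moreover, $y(s)=0$ and $x(s+\delta)/\delta\to c_*+y'(s)$. Lower semicontinuity now gives

$$\liminf\mathcal J(x)\ge\mathcal E(y)+\theta_*\nu_X(y'(s)).$$

By (5.1), this contradicts (5.4) and (5.6). ∎

**Theorem 5.1 (An Isolated Efficient Solution).** *Let $m\ge2$ and suppose that $\mathcal G$ is not split. There are $v\in\mathbb R^n$ and a $C^\infty$ matrix function $B$ on $I=[0,1]$, generated by $\mathcal G$, such that the problem with the two objectives*

$$F_0(x)=\int_0^1\big(\tfrac12|D^mx|^2-v\cdot x\big)dt,\qquad F_1(x)=\int_0^1(x^TB(t)x)^{1/2}dt$$

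*has the following properties.*

*(a) The zero curve is efficient, and $x_\mu\to0$ in $H$ as $\mu\to\infty$.*

*(b) For each $\gamma\in(2,\infty]$ there is $c_\gamma>0$ such that, for all large $\mu$,*

$$\|D^mx_\mu\|_\gamma\ge\mu^{c_\gamma/\log\log\mu}.$$

*(c) For each $\gamma\in(2,\infty]$, the zero curve is isolated in the efficient set for the norm of $W^{m,\gamma}$, and has positive distance from $S$. In particular, this holds in $K$.*

*Proof.* For $k\ge1$ let $t_k$ be the midpoint of $[\frac1{k+1},\frac1k]$. Put

$$\ell_k=\frac1{4k(k+1)},\qquad r_k=\exp\Big(-\frac k{\log(k+1)}\Big),\qquad B(t)=\theta_0^2\sum_{k\ge1}4^{-k}B_{r_k}\Big(\frac{t-t_k}{\ell_k}\Big).$$

The $k$th term is supported in $[\frac1{k+1},\frac1k]$. The derivatives of order $i$ of its coefficients are at most $C_i4^{-k}(\ell_kr_k)^{-C_i}$. This tends to zero faster than every power of $1/k$. Hence $B$ is of class $C^\infty$ on $[0,1]$ and is generated by $\mathcal G$. It is positive definite almost everywhere.

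(a) The zero curve is the only zero of $F_1$, so it is efficient. By (4.1), $x_\mu$ is bounded in $H$ and $F_1(x_\mu)\to0$. Thus $x_\mu\to0$ weakly. Again by (4.1), $\frac12\|D^mx_\mu\|_2^2\le\int v\cdot x_\mu\to0$.

(b) Let $2^k\le\mu\le2^{k+1}$, and write $x_\mu(t)=\ell_k^{2m}\tilde x((t-t_k)/\ell_k)$. Then $\tilde x$ minimizes (5.3) with $r=r_k$ and $\theta=2^{-k}\mu\theta_0$, on an interval of length $4k(k+1)$. For large $k$ this length is at most $|\log r_k|^3$.

By Lemma 5.2, the integral of $|D^mx_\mu|^2$ over some interval of length $6r_k\ell_k$ is at least $c_0\ell_k^{2m+1}$. Hölder's inequality gives

$$\|D^mx_\mu\|_\gamma\ge\big(c_0\ell_k^{2m+1}\big)^{1/2}(6r_k\ell_k)^{1/\gamma-1/2}.$$

Since $k=\log_2\mu+O(1)$, this proves (b).

(c) A nonzero efficient curve $\bar x$ minimizes $F_0$ subject to $F_1\le F_1(\bar x)$. The zero curve satisfies this constraint strictly. By the convex multiplier rule, $\bar x=x_\mu$ for some $\mu\ge0$. It remains to bound all $x_\mu$ away from zero.

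By (b), there is $\mu_*$ with $\|D^mx_\mu\|_\gamma\ge1$ for $\mu\ge\mu_*$. In particular $x_{\mu_*}\ne0$. For $\mu\le\mu_*$ it follows that

$$-\int_0^1v\cdot x_\mu\le F_0(x_\mu)\le\min_H(F_0+\mu_*F_1)<0 .$$

So these curves are bounded away from zero as well. ∎

**Remark.** In this example, the subproblem of minimizing $F_1$ subject to $F_0\le F_0(0)$ satisfies Slater's condition. Theorems 4.2 and 5.2 of [6] ask for regularity of one subproblem. If regularity is understood as Slater's condition, it therefore does not yield positive weights, even after passing to limits in $K$. Requiring piecewise smooth multipliers only makes $S$ smaller. By Lemma 3.1, the range $\gamma>2$ cannot be enlarged.

**Theorem 5.2 (Classification).** *Let $m\ge1$, and let $\mathcal G$ be a finite family of positive semidefinite matrices with positive definite sum. The following are equivalent.*

*(i) Either $m=1$ or $\mathcal G$ is split.*

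*(ii) For every problem (VP) generated by $\mathcal G$, the efficient set is bounded in $K$.*

*(iii) For every such problem, each efficient solution of class $C^m$ lies in the closure of $S$ in $K$.*

*The equivalence remains true if the norm of $K$ is replaced by that of $W^{m,\gamma}$, for any fixed $\gamma>2$.*

*Proof.* Theorem 4.2 shows that (i) implies (ii) and (iii). If (i) fails, then Theorem 5.1, rescaled to $[a,b]$, violates both. ∎

## 6. Related Problems

Without inequality constraints, the Mond–Weir type dual of [6] coincides with (MWD), up to the normalization of $\lambda$. Theorem 5.2 therefore applies to it. A linear change of $x$ also permits a leading term $\frac12(D^mx)^TA\,D^mx$ with any constant positive definite $A$, because being split is invariant under congruence.

The criterion is easy to apply.

- A family with $N\le2$ is split, since its members are simultaneously diagonalizable by congruence. A family with $n=1$ is split, and so is any finite family of positive definite matrices.
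- A family of pairwise nonproportional rank one matrices $b_jb_j^T$ is split exactly when the $b_j$ are linearly independent. Indeed, each member of a split family of this kind occupies a single one-dimensional block. Thus the forms $x_1^2$, $x_2^2$, $(x_1+x_2)^2$ give a counterexample with the smallest possible values $m=2$, $n=2$, $N=3$.
- The kernels alone do not decide the question. The family $\{x_2^2,\ x_1^2+x_2^2,\ x_1^2+2x_2^2\}$ is split. The family $\{x_2^2,\ x_1^2+x_2^2,\ x_1^2+x_1x_2+x_2^2\}$ has the same kernels, but by Lemma 2.1 it is not split.

Finally, let $n=N=1$ in (3.3). Let $q_1$ concentrate at finitely many points, and then let its masses tend to infinity. The function $\varphi-D^mx$ tends to the orthogonal projection of $\varphi$ onto the splines of degree $m-1$ with these knots. In this special case, (3.10) is the known theorem of Shadrin [10].

## 7. Conclusion

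For the convex class (VP), we have determined exactly how far strong duality can be extended by taking limits. The extension always holds in the energy norm. In the norm of [6], it holds for all problems generated by a given finite family, and all their efficient solutions of class $C^m$, precisely when the order is one or the family is split. For every other family it fails with smooth data and two objectives, in each $W^{m,\gamma}$ with $\gamma>2$.

The counterexample applies to any larger class of problems containing (VP). The positive result uses measurable multipliers, fixed end points, a quadratic leading term and the absence of inequality constraints. Its extension to natural boundary values or to active constraints is not treated here.

## References

[1] K. J. Arrow, E. W. Barankin and D. Blackwell, Admissible points of convex sets, in *Contributions to the Theory of Games II*, Princeton University Press, 1953, 87–91.

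[2] C. R. Bector and I. Husain, Duality for multiobjective variational problems, *J. Math. Anal. Appl.* 166 (1992), 214–229.

[3] S. Chandra, B. D. Craven and I. Husain, A class of nondifferentiable continuous programming problems, *J. Math. Anal. Appl.* 107 (1985), 122–131.

[4] M. von Golitschek, On the $L_\infty$-norm of the orthogonal projector onto splines. A short proof of A. Shadrin's theorem, *J. Approx. Theory* 181 (2014), 30–42.

[5] C. S. Güntürk and N. T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularization, absolute convergence, and statistics of displacements, preprint, 2019.

[6] I. Husain, A. Ahmed and R. G. Mattoo, Optimality and duality for nondifferentiable multiobjective variational problems with higher order derivatives, *Eur. J. Pure Appl. Math.* 2 (2009), 372–400.

[7] I. Husain and R. G. Mattoo, On mixed type duality for nondifferentiable multiobjective variational problems, arXiv:1006.0784, 2010.

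[8] V. Maz'ya, The Wiener test for higher order elliptic equations, *Duke Math. J.* 115 (2002), 479–512.

[9] M. Passenbrunner and A. Shadrin, On almost everywhere convergence of orthogonal spline projections with arbitrary knots, *J. Approx. Theory* 180 (2014), 77–89.

[10] A. Shadrin, The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture, *Acta Math.* 187 (2001), 59–137.

[11] G. W. Stewart, On scaled projections and pseudoinverses, *Linear Algebra Appl.* 112 (1989), 189–193.

[12] K.-O. Widman, Hölder continuity of solutions of elliptic systems, *Manuscripta Math.* 5 (1971), 299–308.
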